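# Exact Worst-Case Rate per Update of Averaged Event-Triggered Discrete-Time Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much progress one control update buys in event-triggered discrete-time multivariable extremum seeking. We study the average dynamics, with a scalar gain, a relative threshold $\rho\in(0,1)$ and a sufficiently small sampling period, on smooth strongly convex maps with at least two inputs and condition number $\kappa$. For every $\rho>2\sqrt\kappa/(\kappa-1)$, the worst-case contraction factor per update is at most $q=(\kappa-1)/(\kappa+1)$, the factor of the best uniform update period. It equals $q$ if that period is a multiple of the sampling period, and is strictly smaller otherwise. Below this critical threshold we obtain the factor in closed form, and it exceeds $q$. For quadratic maps the critical threshold drops to $2/(\kappa-1)$. A loop that demodulates over whole dither periods realizes the average dynamics exactly on quadratic maps. On general maps it approaches the same rates, up to a residual proportional to the dither amplitude.

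**Index Terms**—Extremum Seeking; Event-Triggered Control; Discrete-Time Systems; Worst-Case Analysis.

## I. Introduction

When each change of a control input is costly, a real-time optimizer should be judged by its progress per update. Extremum seeking (ES) optimizes an unknown map from measurements of its output [1]. Event-triggered control holds the input until the data behind it have become too inaccurate [2], [3]. The two are combined in order to spend fewer updates.

This combination was developed in continuous time in [4]. Rodrigues, Oliveira, Krstić and Allgöwer carried it to discrete time, for scalar maps in [5] and multivariable maps in [6]. Their controller holds a gradient estimate until its error exceeds a fraction $\rho$ of the current estimate. For quadratic maps, their analysis of the average system gives a decay rate per iteration and excludes consecutive events. Later work treats co-design [7], and proves local practical stability with a minimum inter-event time for a trigger with an offset acting on the unaveraged signal [8].

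These results leave a question open: **does the trigger need more or fewer updates than the best uniform update period?** For a map with curvature in $[\mu,L]$, the usual argument multiplies a decay rate of order $\mu$ by a minimum inter-event time of order $\rho/L$. This gives order $\kappa/\rho$ updates per decade of accuracy, where $\kappa=L/\mu$, against order $\kappa$ for the best period. It suggests that tight triggers are expensive.

We answer the question for the average system of [6], with a scalar gain and a sufficiently small sampling period. Above a critical threshold, the factor $1/\rho$ disappears entirely. The trigger does not use $\mu$ or $L$, yet its worst case is at least as good as that of the period computed from them. We find the critical threshold for quadratic and for general strongly convex maps, and the rates below it. The reason for the plateau is that a tighter trigger narrows the zigzag of the worst trajectory without shortening its inter-event times.

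Comparisons with periodic control are well developed for stochastic linear problems [9], [10]. Inter-event times of relative triggers have been studied for planar linear systems with small thresholds [11], and by finite abstractions of a given linear system [12]. In optimization, the factor $(\kappa-1)/(\kappa+1)$ is known for exact line search [13] and for a Polyak step that uses the optimal value [14]. Dai and Yang [15] showed that, on quadratics, the step $\|G\|/\|HG\|$ tends to the optimal constant step, where $G$ is the gradient and $H$ the Hessian. That step corresponds to a unit threshold relative to the *held* gradient. Worst-case analyses with relative gradient errors, such as [16], prescribe the step and let an adversary choose the error. To our knowledge, the rate per update of the relative trigger has not been determined before.

The analysis uses the interpolation theorem of [17] and the three inequalities used in [13]. The quadratic zigzag is classical [18], and a similar oscillation occurs for normalized gradient descent [19]. Self-similar planar worst cases also appear in [20]. The new ingredients are two Lyapunov functions fitted to the threshold, a nonquadratic zigzag, and a construction that absorbs the late detection of events in discrete time without any loss of rate.

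## II. Preliminaries

**Notation.** Norms are Euclidean and $\mathbb N=\{1,2,\dots\}$. Fix $n\ge2$ and $0<\mu<L$. The class $\mathcal F$ consists of the $\mu$-strongly convex maps on $\mathbb R^n$ with $L$-Lipschitz gradient. Its quadratic members form the class $\mathcal Q$.

The following is the theorem of Taylor, Hendrickx and Glineur, rearranged for $\mu+L=2$.

**Lemma 1 (Interpolation, [17]).** *Let $\mu=1-q$ and $L=1+q$. A finite family $(x_i,G_i,F_i)$ consists of points, gradients and values of a map in $\mathcal F$ if and only if, for all $i,j$,*

$$
4q\left|F_i-F_j-\tfrac12(G_i+G_j)^\top\Delta x\right|\le q^2\|\Delta x\|^2-\|\Delta G-\Delta x\|^2, \tag{1}
$$

*where $\Delta x=x_i-x_j$ and $\Delta G=G_i-G_j$.*

The statement extends to countable families by applying the Arzelà–Ascoli theorem to the gradients of the finite interpolants.

## III. Problem Formulation

Let $Q\in\mathcal F$ be an unknown static map with minimizer $\theta^*$ and minimum $Q^*$.

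### A. Gradient Estimate

Each iteration lasts one dither period of $N$ samples, during which the estimate $\hat\theta[k]$ is constant. Take distinct integers $0<m_i<N/2$, and set $S_i[j]=a\sin(2\pi m_ij/N)$ and $M[j]=2S[j]/a^2$. Define

$$
\hat G[k]=\frac1N\sum_{j=1}^NM[j]\,Q(\hat\theta[k]+S[j]). \tag{2}
$$

The means of $M$ and $MS^\top$ are $0$ and $I_n$. Taylor's formula therefore gives

$$
\|\hat G[k]-\nabla Q(\hat\theta[k])\|\le\bar a:=Ln^{3/2}a .
$$

For a quadratic map the error is zero, because the Taylor remainder is even in $j$ modulo $N$ while $M$ is odd.

### B. Event-Triggering Mechanism

**Definition 1 (Triggering Rule, [6]).** Let $\rho\in(0,1)$, $h>0$ and $k_0=0$. Set

$$
\hat\theta[k+1]=\hat\theta[k]-h\hat G[k_l],\qquad k\in[k_l,k_{l+1}), \tag{3}
$$

$$
k_{l+1}=\inf\{k>k_l:\ \|\hat G[k_l]-\hat G[k]\|>\rho\|\hat G[k]\|\}. \tag{4}
$$

In the notation of [6], $\rho=\sqrt\sigma/\alpha$, and a scalar gain has been absorbed in $h$. A positive diagonal gain $K$ reduces to this case by a change of variables, provided that the trigger uses the norm $\|K^{1/2}\cdot\|$.

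### C. Average Closed-Loop System

The *average system* is (3)–(4) with $\hat G[k]$ replaced by $\nabla Q(\hat\theta[k])$. On quadratic maps it is the average system of [6], and (2) realizes it exactly. We make no claim about a trigger applied to each individual demodulated sample.

**Definition 2 (Rate per Update).** Write $x=\hat\theta-\theta^*$. For a class $\mathcal C$ of maps, $r_h(\mathcal C)$ is the infimum of the numbers $r$ for which some constant $C$ gives

$$
\|x[k_l]\|\le Cr^l\|x[0]\|
$$

at all events of the average system, for all maps in $\mathcal C$ and all initial states.

Updating at uniform intervals $t$ has worst-case factor $\max\{|1-t\mu|,|1-tL|\}$. Its minimum is $q$, attained at $t=T$, where

$$
T=\frac2{\mu+L},\qquad q=\frac{\kappa-1}{\kappa+1}.
$$

Put $\delta=1-q^2$ and $c=1-\rho^2$, and define

$$
\rho_c=\frac{\sqrt\delta}{q}=\frac{2\sqrt\kappa}{\kappa-1},\qquad
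\rho_q=\frac2{\kappa-1},\qquad
R_\rho(t)=\frac{t(1-\delta t)}{\rho^2+(1-\rho^2)t}. \tag{5}
$$

Note that $\rho_q<\rho_c$, and that $\rho>\rho_q$ is equivalent to $q>1/(1+\rho)$.

## IV. Convergence Analysis

Below, "sufficiently small" refers to a bound that depends only on $\mu$, $L$ and $\rho$.

**Theorem 1 (Strongly Convex Maps).** *Consider the average system with $\rho\in(0,1)$.*

*(a) If $\rho<\rho_c$, then $r_h(\mathcal F)^2=\max_{j\in\mathbb N}R_\rho(jh/T)$ for all sufficiently small $h$. Moreover,*

$$
\lim_{h\to0}r_h(\mathcal F)=r_*:=\frac1{\rho\sqrt{1-q^2}+\sqrt{1-\rho^2q^2}}>q. \tag{6}
$$

*(b) If $\rho>\rho_c$, then $r_h=r_h(\mathcal F)$ satisfies, for all sufficiently small $h$,*

$$
q-h\mu\le r_h\le q,\qquad r_h=q\iff T/h\in\mathbb N. \tag{7}
$$

*If $\rho=\rho_c$, then $r_h(\mathcal F)\to q$ as $h\to0$.*

*(c) If $\rho>\rho_c$ and $h<(1-\rho^2)T/5$, then*

$$
r_h(\mathcal F)\le q+\frac{5h\mu}{1-\rho^2}.
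$$

Part (c) is weaker than (b), but holds on an explicit range of $h/T$ that does not shrink as $\kappa$ grows.

*Proof.* Replacing $Q$ by $TQ$ and $h$ by $h/T$ leaves the trajectories unchanged. We may therefore assume

$$
T=1,\qquad \mu=1-q,\qquad L=1+q,\qquad \delta=\mu L .
$$

Let $f(x)=Q(\theta^*+x)-Q^*$. The argument has five parts.

#### A. One-Step Relations

A *step* is a move from $x\ne0$ to $x'=x-tG$, where $t>0$ and $G=\nabla f(x)$. Primes denote values at $x'$. Write

$$
F=f(x),\quad g=\|G\|^2,\quad e=G-G',\quad b=G^\top G'=\tfrac12(g+g'-\|e\|^2),
$$

and call $\varrho=\|e\|/\|G'\|$ the *effective threshold* of the step.

Until an event occurs, $\mu t\|G\|\le\|e\|\le\rho\|G\|/(1-\rho)$. Hence the next event does occur, and the move between the two events is a step with $t\in h\mathbb N$. Its last iteration changes the gradient by at most $hL\|G\|$, so $\|e\|\le\rho\|G'\|+2hL\|G\|$. Since $\|G\|\le\|G'\|+\|e\|$, for $2hL<1$ we obtain

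$$
\rho<\varrho\le\rho_h:=\frac{\rho+2hL}{1-2hL}. \tag{8}
$$

For any step, put $D=g/(2\mu)-F$ and $\vartheta=1/(tL)$, and define

$$
\begin{aligned}
\Sigma&=q^2t^2g-\|G'-(1-t)G\|^2,\\
\eta&=\tfrac t2(g+b)-(F-F'),\\
\Gamma&=(1-\vartheta)D+\vartheta D'-\frac{L\vartheta(1-\vartheta)}{4q\mu}\|G'-(1-t\mu)G\|^2 .
\end{aligned}
$$

Then

$$
\Sigma\ge4q|\eta|,\qquad\text{and}\qquad\Gamma\ge0\ \text{ if }tL\ge1. \tag{9}
$$

The first inequality is (1) for the pair $x,x'$. For the second, (1) for the pair $x,0$ gives $D\ge\frac\delta{4q}\|v\|^2$ with $v=x-G/\mu$, and likewise at $x'$. Now use $(1-\vartheta)\|v\|^2+\vartheta\|v'\|^2\ge\vartheta(1-\vartheta)\|v-v'\|^2$.

Expanding the definitions gives

$$
tg'+(1-t)\|e\|^2+\Sigma=t(1-\delta t)g \tag{10}
$$

and, when $t=1$,

$$
q^2g-g'=\Sigma\ge0,\qquad q^2F-F'=\delta\Gamma+\tfrac14\Sigma-q\eta\ge0. \tag{11}
$$

Thus $f(x-G)\le q^2F$, as is known from [13]. Convexity gives $f(x-G)\ge F'+(t-1)b$, so every step satisfies

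$$
q^2F-F'\ge(t-1)b. \tag{12}
$$

Call a step *regular* if $(t-1)(\rho^2g'-\|e\|^2)\ge0$. This covers steps with $\varrho=\rho$, steps with $t\le1$ that end in an event, and steps with $t\ge1$ at whose end the trigger does not fire. By (10) and the formula for $b$, a regular step satisfies

$$
g'\le R_\rho(t)g,\qquad (t-1)b\ge\tfrac12(t-1)(g+cg'). \tag{13}
$$

In particular, it has $\delta t\le1$. We shall also use the identity

$$
q^2-R_\rho(t)=\frac{(t-1)(\delta t-\rho^2q^2)}{\rho^2+ct}. \tag{14}
$$

#### B. Worst-Case Trajectories

We claim that

$$
t\in h\mathbb N,\quad t\le1,\quad R_\rho(t)>(1+\rho)^{-2}
\quad\Longrightarrow\quad r_h(\mathcal F)^2\ge R_\rho(t), \tag{15}
$$

and that for $t=1$ the same conclusion holds for $\mathcal Q$. It suffices to work in a plane.

Take $\varrho$ slightly larger than $\rho$, and let $r=\sqrt{R_\varrho(t)}<1$. Since $1-r<\varrho r<1+r$, there are $w_1,w_2>0$ with

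$$
w_1+w_2=1,\qquad w_1(1-r)^2+w_2(1+r)^2=\varrho^2r^2 .
$$

Let $s_1=(1-r)/t$, $s_2=(1+r)/t$ and $\Lambda=\operatorname{diag}(s_1,s_2)$. Define

$$
G_l=r^l\big(\sqrt{w_1},(-1)^l\sqrt{w_2}\big)^\top,\qquad
x_l=\Lambda^{-1}G_l,\qquad F_l=\tfrac12x_l^\top G_l .
$$

Then $x_{l+1}=x_l-tG_l$, with effective threshold $\varrho$. These data come from a quadratic whose curvature $s_2$ may exceed $L$. We show that, together with $(0,0,0)$, they also come from a map in $\mathcal F$.

The left side of (1) vanishes for quadratic data. Hence (1) reads

$$
\beta_1(\Delta x)_1^2+\beta_2(\Delta x)_2^2\ge0,\qquad \beta_i=q^2-(s_i-1)^2 .
$$

For consecutive points equality holds, by (10) and the choice of $r$. Since $s_1+s_2=2/t\ge2$, we have $\beta_1\ge\beta_2$, and therefore $\beta_1\ge0\ge\beta_2$. For points $j$ indices apart, $|(\Delta x)_2/(\Delta x)_1|$ is a fixed multiple of

$$
\frac{1-(-r)^j}{1-r^j}\le\frac{1+r}{1-r}.
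$$

The origin corresponds to $j=\infty$. The ratio is thus largest for consecutive points, so (1) holds for every pair. Lemma 1 supplies $f\in\mathcal F$. If $t=1$, then $\Lambda=\operatorname{diag}(\mu,L)$ and we take the quadratic itself.

It remains to locate the events. The map $x\mapsto\nabla f(x)-x$ is $q$-Lipschitz and attains this constant between $x_l$ and $x_{l+1}$. By equality in the triangle inequality, it is affine on that segment. So $\nabla f(x)=\Lambda x$ there, and the triggering condition at elapsed time $\tau\le t$ is

$$
\tau^2\|\Lambda G_0\|^2-\rho^2\|G_0-\tau\Lambda G_0\|^2>0 .
$$

This convex quadratic is negative at $0$ and positive at $t$. Its positive root tends to $t$ as $\varrho\downarrow\rho$, so eventually it lies in $(t-h,t)$. The events then occur exactly at the points $x_l$. Letting $\varrho\downarrow\rho$ proves (15).

Now suppose $\rho>\rho_q$. Choose $T'\in h\mathbb N\cap[1,1+h)$, and decrease $L$ to $2/T'-\mu$. The smaller class has optimal period $T'$ and factor $1-T'\mu$. For small $h$, the claim applied to that class gives

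$$
r_h(\mathcal Q)\ge q-h\mu,\qquad\text{and}\qquad r_h(\mathcal Q)\ge q\ \text{ if }1/h\in\mathbb N. \tag{16}
$$

#### C. Thresholds below the Critical Value

Let $\rho<\rho_c$. The inequality $R_\rho(t)\ge r^2$ is equivalent to

$$
\delta t^2-(1-cr^2)t+\rho^2r^2\le0 .
$$

It has a positive solution exactly when $1-cr^2\ge2\rho\sqrt\delta\,r$, that is, when $r\le r_*$. Hence $\max R_\rho=r_*^2$. By (14), $R_\rho>q^2$ exactly on $(\rho^2/\rho_c^2,1)$, so $r_*>q$. Also $r_*>1/(1+\rho)$.

For small $h$, the maximum of $R_\rho$ over $h\mathbb N$ therefore exceeds both $q^2$ and $(1+\rho)^{-2}$, and is attained at some $t<1$. The lower bound in (a) follows from (15).

For the upper bound, take $h$ so small that $\rho_h<\min\{1,\rho_c\}$. An inter-event step with $t\le1$ has $g'\le R_\rho(t)g$. One with $t>1$ is regular for the threshold $\rho_h$, by (8). Hence $g'\le R_{\rho_h}(t)g\le q^2g$ by (14). This proves (a).

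#### D. Thresholds above the Critical Value

Let $\rho>\rho_c$. Define

$$
A=\rho^2q^2-\delta>0,\qquad b_0=\tfrac12(1+cq^2),\qquad \lambda=b_0/A,
$$

and put $V_\ell=F+\ell g$ for $\ell\ge0$. Divide all quadratic quantities by $g$, so that $g=1$. For a regular step, (12) and (13) give

$$
q^2V_\ell-V_\ell'\ge\Psi_\ell(t,g'):=\tfrac12(t-1)(1+cg')+\ell(q^2-g'), \tag{17}
$$

with $0\le g'\le R_\rho(t)$. By (14),

$$
\Psi_\ell(t,R_\rho(t))=\frac{t-1}{\rho^2+ct}
\Big[b_0-\ell A+(t-1)\Big(\frac c2(2-\delta-\delta t)+\ell\delta\Big)\Big]. \tag{18}
$$

For $\ell=\lambda$ and $t\ne1$, this is positive because $\delta t\le1$. The function $\Psi_\lambda$ is affine in $g'$. If its slope is negative, (18) is its minimum. Otherwise $t>1$, and its minimum is $\Psi_\lambda(t,0)>0$. Together with (11), this proves

$$
V_\lambda'\le q^2V_\lambda\quad\text{for regular steps, strictly if }t\ne1. \tag{19}
$$

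In discrete time, an inter-event step with $t>1$ is not regular, because it overshoots the threshold. Lemma 2 in the Appendix removes this difficulty. We verify its hypotheses.

Let $\mathcal D$ be the closure of the set of normalized data $(t,g',b,F,F')$ of all steps with $\varrho\le(1+\rho)/2$, in all dimensions. It is compact, and $g'$ is bounded away from zero on it. Relations (9)–(12), and hence (19), persist on the closure, with $\Gamma\ge0$ needed only near $t=1$. Split $V_\lambda=U_1+U_2$, where

$$
U_1=\frac{L(1+2\lambda\mu)}{2q}\Big(F-\frac g{2L}\Big),\qquad
U_2=\frac{\mu(1+2\lambda L)}{2q}\Big(\frac g{2\mu}-F\Big).
$$

Both terms are nonnegative on $\mathcal F$.

Suppose that $\varrho=\rho$ and equality holds in (19). Then $t=1$, and (11) forces $g'=q^2$, $F'=q^2F$ and $\Sigma=\eta=0$. It follows that $b=b_0$ and $\delta F=(1+b_0)/2$. These values define a single point $z_0$, realized by the quadratic of Part B with $\varrho=\rho$. At this point,

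$$
4q(\mu U_1-LU_2)=(1+2\lambda\mu)(q+b_0)-(1+2\lambda L)(q-b_0)=2(b_0-\lambda A)=0 .
$$

This verifies (H1) and (H2).

For (H3), fix $t$ near $1$ and consider

$$
E_1=(1-t\mu)^2U_1-U_1',\qquad E_2=(1-tL)^2U_2-U_2' .
$$

Regard $\Sigma,\eta,\Gamma,E_1,E_2$ as linear forms in $(g,g',b,F,F')\in\mathbb R^5$. The first three are independent. Indeed, $\Sigma$ is nonzero and free of $F,F'$, while $\eta$ and $\Gamma$ contain the independent combinations $F'-F$ and $(1-\vartheta)F+\vartheta F'$.

All five forms vanish on the data of the scalar maps $\mu x^2/2$ and $Lx^2/2$. These two data vectors are independent, so they span the common kernel of $\Sigma,\eta,\Gamma$. Consequently

$$
E_1+\beta E_2=c_\Gamma\Gamma+c_\Sigma\Sigma+c_\eta\eta,
$$

with coefficients continuous in $(t,\beta)$. At $t=\beta=1$, (11) gives

$$
(c_\Gamma,c_\Sigma,c_\eta)=(\delta,\ \lambda+\tfrac14,\ -q).
$$

The strict inequalities $c_\Gamma>0$ and $4qc_\Sigma>|c_\eta|$ persist nearby, so (9) yields (H3).

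Lemma 2 now provides a function $\hat V$ of the state, homogeneous of degree one in $(U_1,U_2)$ and uniformly comparable to $\|x\|^2$. For small $h$, (8) shows that $\hat V'\le q^2\hat V$ from each event to the next. If $1/h\notin\mathbb N$, the inequality is strict on the compact set $\{\rho\le\varrho\le\rho_h,\ t\in h\mathbb N\}$, so $r_h<q$. With (16), this proves (7).

If $\rho=\rho_c$, apply (7) with a slightly larger $L$ to get $\limsup_{h\to0}r_h\le q$. The reverse bound is (16).

#### E. An Explicit Range of Sampling Periods

Choose $T'\in h\mathbb N\cap(T-h,T]$ and increase $L$ to $2/T'-\mu$. This lowers $\rho_c$ and raises $q$ by at most $h\mu$. After normalizing again, $1/h\in\mathbb N$ and $h\le c/4$. It suffices to prove $r_h\le q+4h\mu/c$ in this case.

Since $\rho_c<1$, we have $q^2>1/2$. Set

$$
\ell=\frac{(1-h)(b_0-h)}{A+\delta h},
$$

and consider an inter-event step.

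*Case $t\le1-4h/c$.* The step is regular, and $\Psi_\ell$ decreases in $g'$. Since $2-\delta-\delta t\ge2q^2>1$, the bracket in (18) is at most

$$
b_0-2h-\ell(A+\delta h)=-h(1-b_0+h)<0 .
$$

Thus $V_\ell'\le q^2V_\ell$.

*Case $1-4h/c<t\le1$.* Apply (11) to the larger class with upper curvature $2/t-\mu$, whose optimal period is $t$. This gives $V_\ell'\le(1-t\mu)^2V_\ell\le(q+4h\mu/c)^2V_\ell$.

*Case $t\ge1+h$.* Mark values at elapsed time $t-h$ by a superscript minus. No event occurred then, so that shorter step is regular and $b^-\ge(g+cg^-)/2$. By (12) and (19), $V_m^-\le q^2V_m$ for $m=0$ and $m=\lambda$, hence for every $m\in[0,\lambda]$.

Smoothness gives $F'\le F^--hb^-+h^2g$. By (1), $\|G'-G^-+hG\|\le qh\|G\|$. Convexity of the squared norm then gives

$$
g'\le\frac{\|G^--hG\|^2}{1-h}+q^2hg\le\frac{1-hc}{1-h}g^--\delta hg .
$$

Therefore

$$
V_\ell'\le V_m^--h\big(\tfrac12-h+\delta\ell\big)g,\qquad m=\frac{1-hc}{1-h}\ell-\frac{hc}2 .
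$$

Here $m\le\ell/(1-h)\le\lambda$, and $m\ge0$ because $\ell\ge3/16>h/2$. The definition of $\ell$ gives $q^2m-h(\frac12-h+\delta\ell)=q^2\ell$. Hence $V_\ell'\le q^2V_\ell$, and (c) follows. ∎

The maps of Part B that do worse than $q$ need not be quadratic. For quadratic maps, the plateau extends to smaller thresholds.

**Theorem 2 (Quadratic Maps).** *Consider the average system with $\rho\in(0,1)$. If $\rho>\rho_q$, then $r_h=r_h(\mathcal Q)$ satisfies (7) for all sufficiently small $h$. For every $\rho\in(0,1)$,*

$$
\lim_{h\to0}r_h(\mathcal Q)=\max\Big\{\frac1{1+\rho},\ \frac{\kappa-1}{\kappa+1}\Big\}. \tag{20}
$$

*Proof.* Normalize as before. For $\rho>\rho_c$, use Theorem 1 and (16). The remaining thresholds are treated in three parts.

#### A. A Fractional-Power Lyapunov Function

Suppose $\rho_q<\rho\le\rho_c$. Put $\nu=\rho/(1+\rho)$, so that $\mu<\nu<L$, and let

$$
\phi(u)=\rho^2(1-u)^2-u^2=(1+\rho)(\nu-u)\big(\rho+(1-\rho)u\big).
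$$

Define $p$ by

$$
\kappa^{p+1}=-\frac{\phi(L)}{\phi(\mu)}=\frac{L^2-\rho^2q^2}{\rho^2q^2-\mu^2}. \tag{21}
$$

The condition $\rho\le\rho_c$ gives $p\ge0$. We use $V=2q\,G^\top H^pG$, where $H$ is the Hessian. Let

$$
\psi(u)=u^p\big(q^2-(1-u)^2\big)=u^p(u-\mu)(L-u),\qquad J=\psi/\phi .
$$

We claim that

$$
J(u)>J(v)\quad\text{if }0<u<\nu<v\le\kappa u\text{ and }(u,v)\ne(\mu,L). \tag{22}
$$

First let $v=\kappa u$, and write $u=t\mu$ with $t\ne1$. Both $J(t\mu)$ and $J(tL)$ have the sign of $t-1$, and

$$
\frac{J(t\mu)}{J(tL)}=\kappa^{-p-1}\cdot\frac{L-t\mu}{\nu-t\mu}\cdot\frac{tL-\nu}{tL-\mu}\cdot\frac{\rho+(1-\rho)tL}{\rho+(1-\rho)t\mu}.
$$

Each fraction on the right is positive and strictly increasing in $t$. By (21), the right side equals $1$ at $t=1$. This proves $J(u)>J(\kappa u)$.

Next let $v<\kappa u$ and $u\ge\mu$. If $v<L$, then $J(v)<0\le J(u)$. On $[L,\infty)$, the function

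$$
J(v)=\frac{v^p}{1+\rho}\cdot\frac{v-L}{v-\nu}\cdot\frac{v-\mu}{\rho+(1-\rho)v}
$$

is increasing. So for $v\ge L$ we have $J(v)\le J(\kappa u)<J(u)$.

Finally let $v<\kappa u$ and $u<\mu$, so that $\kappa u<L$. Write $-J=J_1J_2$, where

$$
J_1(y)=\frac{y^p(L-y)}{(1+\rho)(\rho+(1-\rho)y)},\qquad J_2(y)=\frac{y-\mu}{y-\nu}.
$$

On $(0,L)$, $\log J_1$ is concave in $\log y$, so $J_1(v)\ge\min\{J_1(u),J_1(\kappa u)\}$. Also $0<J_2(u)<1<J_2(\kappa u)\le J_2(v)$. Hence either $-J(v)>-J(u)$ directly, or $-J(v)\ge-J(\kappa u)>-J(u)$. This proves (22).

#### B. Contraction between Events

Let $w$ be the spectral probability measure of $H$ associated with $G/\|G\|$. The effective threshold of a step satisfies

$$
\varrho^2=\int(ts)^2\,dw(s)\Big/\int(1-ts)^2\,dw(s).
$$

Let $\mathcal D$ be the set of all pairs $(t,w)$ with $t\ge0$, $w$ a probability measure on $[\mu,L]$, and $\varrho\le(1+\rho)/2$. It is compact in the weak topology. With $g=1$,

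$$
q^2V-V'=2q\,t^{-p}\int\psi(ts)\,dw(s).
$$

If $\varrho=\rho$, then $\int\phi(ts)\,dw=0$. The positive and negative parts $w_\pm$ of $\phi(ts)\,dw$ thus have equal mass, and

$$
\int\psi(ts)\,dw=\int J(ts)\,dw_+-\int J(ts)\,dw_-+\psi(\nu)\,w(\{\nu/t\}).
$$

By (22) and $\psi(\nu)>0$, this is positive unless $t=1$ and $w$ is supported on $\{\mu,L\}$. In that case $w(\{\mu\})/w(\{L\})=\kappa^{p+1}$, which defines a single point $z_0$.

Split $V$ into

$$
U_1=\int s^p(L-s)\,dw,\qquad U_2=\int s^p(s-\mu)\,dw .
$$

Their primed versions carry the additional factor $(1-ts)^2$. At $z_0$ we have $\mu U_1=LU_2$, so (H1) and (H2) of Lemma 2 hold. Moreover,

$$
E_1+\beta E_2=t\int s^p(L-s)(s-\mu)\big[2-t(s+\mu)+\beta(t(s+L)-2)\big]\,dw .
$$

At $t=\beta=1$ the bracket equals $2q$ for every $s$, so (H3) holds. Lemma 2, (8) and (16) now give (7), exactly as in Part D of the previous proof.

#### C. Small Thresholds

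Let $\rho\le\rho_q$. Given $q'\in(1/(1+\rho),1)$, increase $L$ until $q=q'$. Then $\rho$ exceeds the new $\rho_q$, so $r_h(\mathcal Q)\le q'$ for small $h$. Conversely, on $f=\mu\|x\|^2/2$, each inter-event step multiplies $x$ by at least $1/(1+\rho)-h\mu$. This completes the proof of (20). ∎

We now return to the loop driven by measurements.

**Corollary 1 (Dithered Loop).** *Consider (2)–(4) with $\rho\in(0,1)$. On quadratic maps, Theorem 2 holds for this loop at every dither amplitude. For general maps, let $r_0=\lim_{h\to0}r_h(\mathcal F)$ and $r\in(r_0,1)$. There are $h_0,C>0$, depending only on $\mu,L,\rho,r$, such that*

$$
\|\hat\theta[k]-\theta^*\|\le C\big(r^l\|\hat\theta[0]-\theta^*\|+n^{3/2}a\big),\qquad k\in[k_l,k_{l+1}),
$$

*for all $Q\in\mathcal F$, all initial states, all $a>0$ and all $h\le h_0$.*

*Proof.* The first statement holds because (2) is exact on quadratics. For the second, take $V=g$ if $\rho\le\rho_c$, and $V=V_\lambda$ otherwise. By (13) or (19), steps with $\varrho=\rho$ satisfy $V'\le r_0^2V$. Fix $r_1\in(r_0,r)$. By compactness, $V'\le r_1^2V$ whenever $\varrho$ is close enough to $\rho$.

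Let $G$ be the true gradient at $k_l$. Before the next event, strong convexity and (4) give

$$
\mu\|x[k]-x[k_l]\|\le\frac\rho{1-\rho}(\|G\|+\bar a)+2\bar a . \tag{23}
$$

The last iteration moves the state by at most $h(\|G\|+\bar a)$.

Suppose $\bar a\le\varepsilon\|G\|$, with $\varepsilon$ small. By (23), the next event occurs after a uniformly bounded time $t$. The new state is within $t\varepsilon\|G\|$ of $x[k_l]-tG$. The argument for (8) shows that this exact step has $\varrho=\rho+\mathcal O(\varepsilon+h)$. For fixed, sufficiently small $\varepsilon$ and $h_0$, the function $V$ therefore contracts by $r^2$.

If instead $\|G\|<\bar a/\varepsilon$, the state remains $\mathcal O(\bar a)$ up to and including the next event, or forever if there is none. In both cases,

$$
V(x[k_{l+1}])\le\max\{r^2V(x[k_l]),\,C_1\bar a^2\}
$$

for a constant $C_1$. Induction and (23) finish the proof. ∎

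## V. Numerical Illustration

The values below are evaluations of (6) and (20), in the limit $h\to0$.

The example of [6] has Hessian eigenvalues $10$ and $110$, a scalar gain, and $\rho=\sqrt{0.8}/1.7\approx0.526$. Here $\rho_q=0.2$ and $\rho_c\approx0.663$. The worst-case factor per update is $5/6$ over quadratic maps and about $0.841$ over $\mathcal F$. On quadratics, the threshold could be lowered to $0.2$ without changing this factor.

For $\kappa=1000$, the table gives the approximate worst-case number of updates per decade, $\ln10/\ln(1/r)$.

| $\rho$ | Class $\mathcal Q$ | Class $\mathcal F$ | Best uniform period |
|---|---|---|---|
| 0.5 | 1150 | 1150 | 1150 |
| 0.1 | 1150 | 1150 | 1150 |
| 0.01 | 1150 | 3960 | 1150 |
| 0.001 | 2300 | 36700 | 1150 |

## VI. Conclusions

For the average system with a scalar gain and fast sampling, any relative threshold in $(\rho_c,1)$ does at least as well in the worst case as the optimally tuned uniform period. On quadratic maps the range widens to $(\rho_q,1)$, and both lower endpoints are sharp. When the optimal period is not on the sampling grid, the trigger is strictly better, although its factor lies within $h\mu$ of $q$. It therefore does not achieve the acceleration available from designed nonuniform schedules [21].

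The exact rate for coarse sampling remains open. So does the case of a nonscalar gain with an unweighted triggering norm.

## Appendix: A Lyapunov Function That Tolerates Late Detection

The functions $V$ above contract when the threshold is met exactly, with no margin at the worst zigzag. Near that zigzag, a weighted geometric mean of the slow and fast parts of $V$ contracts whatever the threshold. The lemma joins the two. As before, $\mu=1-q$ and $L=1+q$.

**Lemma 2.** *Let $\mathcal D$ be a compact metric space carrying continuous functions $t$, $\varrho$ and $U_1,U_2,U_1',U_2'\ge0$, with $V=U_1+U_2>0$. Put $V'=U_1'+U_2'$ and*

$$
E_1=(1-t\mu)^2U_1-U_1',\qquad E_2=(1-tL)^2U_2-U_2' .
$$

*Suppose that there is $z_0\in\mathcal D$ such that:*

- *(H1) At $z_0$, $t=1$, $E_1=E_2=0$ and $\mu U_1=LU_2$.*
- *(H2) $V'<q^2V$ on $\{\varrho=\rho\}\setminus\{z_0\}$.*
- *(H3) $E_1+\beta E_2\ge0$ for all $(z,\beta)$ near $(z_0,1)$.*

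*Define $Z=(2U_1/L)^{L/2}(2U_2/\mu)^{\mu/2}$, and define $Z'$ likewise. Then there are $\gamma>1$ and $\varepsilon>0$ such that $\hat V=\max\{V,\gamma Z\}$ satisfies $V\le\hat V\le\gamma V$ and*

$$
\hat V'\le q^2\hat V\quad\text{on }\{|\varrho-\rho|\le\varepsilon\},
$$

*with strict inequality where $t\ne1$.*

*Proof.* The weights $L/2$ and $\mu/2$ sum to one. The arithmetic–geometric mean inequality gives $Z\le V$ and $Z'\le V'$, with equality at $z_0$ by (H1). Near $z_0$, the same inequality gives

$$
\frac{Z'}Z\le(1-t\mu)^L(tL-1)^\mu\left[1-\frac{L(E_1+\beta E_2)}{2(1-t\mu)^2U_1}\right],
\qquad \beta=\frac{\mu(1-t\mu)^2U_1}{L(1-tL)^2U_2}.
$$

At $z_0$ we have $\beta=1$, so by (H3) the bracket is at most $1$ nearby. One more application gives

$$
(1-t\mu)^L(tL-1)^\mu\le\Big[\frac L2(1-t\mu)+\frac\mu2(tL-1)\Big]^2=q^2,
$$

with equality only at $t=1$. Thus $Z'\le q^2Z$ on an open neighborhood $\mathcal N$ of $z_0$, strictly where $t\ne1$.

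By (H2) and compactness, choose $\gamma>1$ such that $\gamma V'<q^2V$ on $\{\varrho=\rho\}\setminus\mathcal N$. The three open sets

$$
\{\gamma V'<q^2V\},\qquad \mathcal N\cap\{V'<q^2V\},\qquad \mathcal N\cap\{V'<\gamma Z'\}
$$

cover $\{\varrho=\rho\}$, since the third contains $z_0$. By compactness, they cover $\{|\varrho-\rho|\le\varepsilon\}$ for some $\varepsilon>0$.

On the first set, $\hat V'\le\gamma V'<q^2\hat V$. On the other two, $\gamma Z'\le q^2\gamma Z\le q^2\hat V$, strictly if $t\ne1$. Their defining inequalities then also give $V'<q^2\hat V$. ∎
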